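\documentclass[3p,12pt,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array,tabularx,float}
\usepackage[hidelinks]{hyperref}
\biboptions{round}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\ii}{\mathrm i}
\newcommand{\ez}{e_0}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}

\begin{document}

\begin{frontmatter}

\title{Componentwise Conditioning of Discrete-Time Markov Renewal Inversion with Applications to Semi-Markov Models}
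\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how the convolutional inverse $\psi=(\ez-q)^{(-1)}$ of a discrete-time semi-Markov kernel responds to relative errors in the kernel. Suppose that two kernels both have unit row sums and that their entries in row $r$ agree within a factor $e^{\varepsilon_r}$. We prove that every entry of every coefficient of the two inverses differs by at most $C\sum_r\varepsilon_r$, where $C$ is an absolute constant. The bound is independent of time, the state space may be countable, and no moment, aperiodicity, irreducibility or mixing condition is imposed. Its linear dependence on the number of perturbed rows is optimal. The semi-Markov transition probabilities behave differently: their worst-case error amplification up to time $n$ has exact order $n^{1/3}$, attained with two states. Time-independent bounds follow for scalar renewal sequences, countable Markov chains, first-entrance distributions and reliability. The proof rests on a product inequality for the spectral measure of a renewal sequence.
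\end{abstract}

\end{frontmatter}

\section{Introduction}

The transient behaviour of a discrete-time semi-Markov model is encoded in its Markov renewal sequence $\psi$, the convolutional inverse of $\ez-q$, where $q$ is the kernel and $\ez$ is the identity sequence. Transition probabilities, first-entrance distributions and reliability are all obtained from inverses of this kind \citep{Cinlar1975,LimniosOprisan2001}. The kernel is seldom known exactly, so the value of a long-horizon computation depends on whether its errors accumulate.

\citet{KordalisTrevezas2026} compute the first $N$ coefficients of $\psi$ in quasi-linear time. Their Proposition~2.5 controls a change of kernel by
\begin{equation}\label{eq:normwise}
\|\wt\psi-\psi\|_{1,N}\leq\|\wt\psi\|_{1,N}\,\|\wt q-q\|_{1,N}\,\|\psi\|_{1,N},
\end{equation}
where $\|\cdot\|_{1,N}$ sums the spectral norms of the first $N$ coefficients. For a finite model with finite mean sojourn times, the amplification in \eqref{eq:normwise} has order $N^2$, or $N$ per coefficient. This is unavoidable for additive errors. We ask what happens when each probability in the kernel has a small \emph{relative} error and the perturbed array is still a kernel. The answer is that the entries of $\psi$ suffer no accumulation at all, whereas the transition probabilities can lose a factor of order $N^{1/3}$, and no more.

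Componentwise perturbation theory is well developed for quantities that do not involve a prescribed time. \citet{OCinneide1993} showed that changing the entries of an irreducible stochastic matrix of order $s$ by factors within $e^{\pm\varepsilon}$ changes its stationary probabilities by factors $e^{\mathcal O(s\varepsilon)}$. \citet{Thiede2015} determined the sensitivity to individual entries. \citet{LiangBao2026} bounded by one the logarithmic sensitivity of a mean first-passage time of a finite Markov chain to any rate, and proposed full first-passage distributions and semi-Markov dynamics as a next step. These results do not control a probability at a given time, which may oscillate over a very long transient.

At finite times, two general approaches are available. The first exploits convergence to equilibrium. It gives time-uniform bounds under ergodicity conditions for Markov chains \citep{Mitrophanov2005,RudolfSchweizer2018}, and under moment and aperiodicity conditions for regenerative processes \citep{Kalashnikov1994}. The constants depend on the model. The second compares laws of trajectories through relative entropy or Fisher information \citep{Arampatzis2015}; \citet{Vu2026} give a recent martingale treatment of finite-time response. It needs no ergodicity, but for relative errors of size $\varepsilon$, Pinsker's inequality gives only $\mathcal O(\varepsilon\sqrt n)$ at time $n$. For scalar problems, \citet{Tortorella1989} compared renewal functions, mainly at short times, and \citet{Navarrete2016} analysed rounding errors in the inversion of general power series. We are not aware of an earlier bound that is independent of both the time and the sojourn law, even for a single state. Table~\ref{tab:comparison} places the present results beside the nearest ones.

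\begin{table}[H]
\centering
\small
\begin{tabularx}{\textwidth}{@{}L{0.22\textwidth}L{0.36\textwidth}X@{}}
\toprule
Work & Object and estimate & Result obtained here for relative errors preserving row sums\\
\midrule
\citet{KordalisTrevezas2026} & Normwise bound for $\psi$, growing with the horizon & Entrywise bound independent of the horizon\\
\citet{OCinneide1993}, \citet{Thiede2015}, \citet{LiangBao2026} & Relative errors of stationary laws and mean passage times of finite Markov chains & Absolute errors at every time, for arbitrary discrete sojourn laws\\
\citet{Kalashnikov1994}, \citet{Mitrophanov2005}, \citet{RudolfSchweizer2018} & Time-uniform bounds under moment or ergodicity conditions & An absolute constant per perturbed row for $\psi$, without such conditions\\
\citet{Arampatzis2015}, \citet{Vu2026} & Path-space information and response inequalities, giving order $n^{1/2}$ & For a fixed number of perturbed rows, optimal orders $1$ for $\psi$ and $n^{1/3}$ for transition probabilities\\
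\bottomrule
\end{tabularx}
\caption{Perturbation estimates for Markov and Markov renewal models.}
\label{tab:comparison}
\end{table}

An example suggests the mechanism. Let a renewal process have steps $L$ and $L+1$ with equal probabilities, where $L$ is large. A bias $\varepsilon$ moves the $k$th renewal by about $\varepsilon\sqrt k$ standard deviations. However, that renewal falls at any given time with probability $\mathcal O(k^{-1/2})$, so the two factors cancel. Our main estimate shows that such a cancellation occurs for every step law. Its proof translates level sets of characteristic functions, an idea due to \citet{Halasz1977} in the theory of concentration functions. Here the translates are measured by the spectral measure of a second, unrelated renewal sequence.

Section~\ref{sec:scalar} states the scalar estimates. Section~\ref{sec:semimarkov} presents the perturbation theorems and their consequences, and Section~\ref{sec:examples} establishes optimality. The longer proofs are collected in the appendices. Throughout, $C$ denotes an absolute constant whose value may change between occurrences.

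\section{Scalar convolution estimates}\label{sec:scalar}

Let $\N=\{0,1,2,\ldots\}$ and $\T=\R/2\pi\Z$. A scalar sequence $A$ on $\N$ is identified with its power series, so products denote convolutions. We write
\begin{equation*}
A[z]:=\sum_{k\geq0}A(k)z^k,\qquad
\wh A(\theta):=A[e^{\ii\theta}],\qquad
\|A\|_1:=\sum_{k\geq0}|A(k)|.
\end{equation*}

Let $\nu$ be a finitely supported nonnegative measure on $\{1,2,\ldots\}$, of arbitrary finite mass, and let $g$ take values in $[-1,1]$. Define
\begin{equation}\label{eq:ca}
c[z]:=\sum_x\nu(x)(1-z^x),\qquad
a[z]:=\sum_xg(x)\nu(x)(1-z^x),
\end{equation}
and, for $t\geq0$,
\begin{equation*}
\mu:=\frac1{1+c},\qquad
\xi:=\frac{a}{(1+c)^2},\qquad
\Phi(t):=\sum_x\nu(x)\min(1,tx).
\end{equation*}
The sequence $\mu$ is the law of a compound Poisson process with jump measure $\nu$, observed at an independent standard exponential time. Its derivative in the direction $g\nu$ is $-\xi$. Since $1-e^{-y}\geq\frac12\min(1,y)$ for $y\geq0$,
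\begin{equation}\label{eq:laplace}
\mu[e^{-t}]\leq\frac{2}{1+\Phi(t)}.
\end{equation}

\subsection{Spectral bound}

A \emph{renewal sequence} is a sequence $u=(1-f)^{-1}$, where $f\geq0$, $f(0)=0$ and $\|f\|_1\leq1$. Defective step laws are allowed. For $\eta>0$, set
\begin{equation*}
B_\eta(\theta):=1-f[e^{-\eta+\ii\theta}],\qquad
\sigma_\eta(d\theta):=\re\frac1{B_\eta(\theta)}\,\frac{d\theta}{2\pi}.
\end{equation*}
Then $\sigma_\eta$ is a symmetric probability measure on $\T$ with a positive density. If $u$ is extended by zero to the negative integers, expansion of $1/B_\eta$ gives
\begin{equation}\label{eq:spectral-rep}
u(m)e^{-\eta m}=(1+\sgn m)\int_\T e^{-\ii m\theta}\,\sigma_\eta(d\theta),\qquad m\in\Z.
\end{equation}
This is a form of the classical spectral representation of renewal sequences; see \citet{Kingman1972}. The next result assumes no relation between $f$ and $\nu$.

\begin{proposition}\label{prop:spectral}
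For all $\nu$, $g$ and $f$ as above, and $0<\eta\leq\pi$,
\begin{equation}\label{eq:spectral}
\int_\T\frac{1+|\wh a|}{1+|\wh c|^2}\,d\sigma_\eta\leq\frac{C}{\sqrt{1+\Phi(\eta)}}.
\end{equation}
\end{proposition}

The difficulty is that $\wh c$ can be small through cancellation at frequencies where $\wh a$ is large. \ref{app:spectral} shows that such frequencies carry little spectral mass.

\subsection{Coefficient and smoothing bounds}

The spectral estimate leads to a bound for individual coefficients.

\begin{proposition}\label{prop:coefficient}
For all $\nu$ and $g$ as above and every renewal sequence $u$,
\begin{equation*}
\sup_{n\in\N}|(\xi u)(n)|\leq C.
\end{equation*}
\end{proposition}

For transition probabilities we also need to remove the contribution of short jumps by local averaging.

\begin{proposition}\label{prop:smoothing}
For all $\nu$ and $g$ as above and every $b\geq1$, there is a probability sequence $\kappa$ supported on $[0,b]$ such that
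\begin{equation*}
\|\xi\kappa\|_1\leq2+2\Bigl(\sum_{x>b}\nu(x)\Bigr)^{1/2}.
\end{equation*}
\end{proposition}

Both propositions are proved in \ref{app:coefficient}.

\section{Perturbation of semi-Markov equations and functionals}\label{sec:semimarkov}

Let $E$ be finite or countable. A \emph{kernel} is a nonnegative array $q=(q_{ij}(k))$, with $i,j\in E$ and $k\in\N$, such that
\begin{equation*}
q_{ij}(0)=0,\qquad\sum_{j\in E}\sum_{k\geq1}q_{ij}(k)=1.
\end{equation*}
It defines a Markov renewal chain $(J_m,S_m)_{m\geq0}$ with $S_0=0$: from state $i$, the next transition leads to $j$ after $k$ time units with probability $q_{ij}(k)$. The semi-Markov chain is given by $Z_n=J_m$ for $S_m\leq n<S_{m+1}$. The inverse $\psi=(\ez-q)^{(-1)}$ is the sum of the matrix convolution powers of $q$, and
\begin{equation*}
\psi_{ij}(n)=\Pp_i(J_m=j,\ S_m=n\text{ for some }m\geq0).
\end{equation*}
With $\overline H_j(k):=\Pp_j(S_1>k)$, the transition probabilities are
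\begin{equation*}
P_{ij}(n):=\Pp_i(Z_n=j)=(\psi_{ij}\overline H_j)(n).
\end{equation*}

Quantities belonging to a second kernel $\wt q$ carry a tilde. For $r\in E$, let $\varepsilon_r$ be the least $\varepsilon\geq0$ for which
\begin{equation}\label{eq:relative}
e^{-\varepsilon}q_{rj}(k)\leq\wt q_{rj}(k)\leq e^{\varepsilon}q_{rj}(k),\qquad j\in E,\ k\geq1,
\end{equation}
with $\varepsilon_r=\infty$ if there is none. Define
\begin{equation*}
d(q,\wt q):=\sum_{r\in E}\varepsilon_r.
\end{equation*}

\subsection{The convolutional inverse}

Our main result is the following.

\begin{theorem}\label{thm:inverse}
There is an absolute constant $C$ such that, for any two kernels on a finite or countable set $E$,
\begin{equation}\label{eq:main}
\sup_{i,j\in E}\,\sup_{n\in\N}|\wt\psi_{ij}(n)-\psi_{ij}(n)|\leq C\,d(q,\wt q).
\end{equation}
\end{theorem}

The proof occupies the first part of \ref{app:renewal}. With one state, the theorem says that two probability laws on $\{1,2,\ldots\}$ whose masses agree within a factor $e^\varepsilon$ have renewal sequences within $C\varepsilon$ of each other. With unit sojourn times, it applies to ordinary Markov chains.

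\begin{corollary}\label{cor:markov}
Let $\Pi$ and $\wt\Pi$ be stochastic matrices on $E$ whose entries in row $r$ agree within a factor $e^{\varepsilon_r}$. Then
\begin{equation*}
\sup_{i,j,n}|(\wt\Pi^n)_{ij}-(\Pi^n)_{ij}|\leq C\sum_r\varepsilon_r.
\end{equation*}
The same bound holds at all times for the transition probabilities of two continuous-time Markov chains with bounded total jump rates, if their off-diagonal rates in row $r$ agree within a factor $e^{\varepsilon_r}$.
\end{corollary}

\begin{proof}
The first statement is the case $q(1)=\Pi$. For the second, uniformize both chains at a common rate that is at least twice every total jump rate. The diagonal entries of the resulting stochastic matrices also satisfy the hypothesis, because $|\log(1-x)-\log(1-y)|\leq|\log x-\log y|$ on $(0,\frac12]$. Averaging over the Poisson number of steps completes the proof.
\end{proof}

In particular, the effect of changing one row is bounded independently of the number of states.

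\subsection{Transition probabilities}

Let $m_j:=\sum_{k\geq0}\overline H_j(k)\in[1,\infty]$ be the mean sojourn time in $j$ under $q$.

\begin{theorem}\label{thm:transition}
There is an absolute constant $C$ such that, for any two kernels on $E$, all $i,j\in E$ and all $n\geq1$,
\begin{equation}\label{eq:transition}
|\wt P_{ij}(n)-P_{ij}(n)|\leq C\min\{n^{1/3},m_j\}\,d(q,\wt q).
\end{equation}
\end{theorem}

This is proved in the second part of \ref{app:renewal}. The time-uniform alternative in \eqref{eq:transition} involves only the observed state $j$. All other mean sojourn times may be infinite.

\subsection{First entrance and rounded kernels}

Let $D\subset E$ and fix an initial distribution on $E\setminus D$. The entrance time in $D$ is $S_m$ for the first $m$ with $J_m\in D$, and is infinite if there is no such $m$. Denote its distribution function by $F_D$. When $D$ consists of the failed states, $1-F_D$ is the reliability.

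\begin{corollary}\label{cor:entrance}
For any two kernels on $E$,
\begin{equation*}
\sup_{t\geq0}|\wt F_D(t)-F_D(t)|\leq C\sum_{r\notin D}\varepsilon_r.
\end{equation*}
The bound also holds in continuous time when \eqref{eq:relative} is read as an inequality between the kernel measures on $(0,\infty)$.
\end{corollary}

\begin{proof}
Merge $D$ into one state $\Delta$ and set $q_{\Delta\Delta}(1)=\wt q_{\Delta\Delta}(1)=1$. Then $\psi_{i\Delta}(n)$ is the probability of entrance by time $n$, so Theorem~\ref{thm:inverse} applies. In continuous time, round every sojourn up to a multiple of $h$. This preserves \eqref{eq:relative}. As $h\to0$, the rounded entrance time converges from above to the true one, so the probability that it is smaller than $t$ tends to $F_D(t-)$. The bound therefore holds for all left limits, and hence for $F_D$.
\end{proof}

Floating-point storage need not preserve row sums. The next bound shows that this defect is the only source of growth with the horizon when the stored array is inverted exactly.

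\begin{corollary}\label{cor:rounding}
Let $q$ be a kernel on $s$ states. Let $q'$ be a nonnegative array whose entries agree with those of $q$ within a factor $e^\varepsilon$ and whose row sums lie in $[e^{-\delta},e^\delta]$. Then $\psi'=(\ez-q')^{(-1)}$ satisfies
\begin{equation*}
|\psi'_{ij}(n)-\psi_{ij}(n)|\leq Cs\varepsilon+e^{n\delta}-1.
\end{equation*}
\end{corollary}

\begin{proof}
Normalizing the rows of $q'$ gives a kernel $\wt q$ with $d(q,\wt q)\leq2s\varepsilon$. A path of duration $n$ has at most $n$ transitions, so $e^{-n\delta}\wt\psi_{ij}(n)\leq\psi'_{ij}(n)\leq e^{n\delta}\wt\psi_{ij}(n)$. Now use $\wt\psi_{ij}(n)\leq1$ and \eqref{eq:main}.
\end{proof}

\section{Extremal examples}\label{sec:examples}

\subsection{Scaling in the state dimension}

\begin{proposition}\label{prop:states}
For every odd $s\geq3$, there are kernels on $s$ states, with $d(q,\wt q)>0$ arbitrarily small and divided equally among $s-2$ rows, such that the left-hand side of \eqref{eq:main} is at least $d(q,\wt q)/4$.
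\end{proposition}

\begin{proof}
Write $s=2m+1$. Consider the nearest-neighbour walk on $\{-m,\ldots,m\}$ with unit sojourn times and absorbing endpoints. Let the probability of an upward step be $1/2$ under $q$ and $(1+x)/2$ under $\wt q$. As $x\downarrow0$, we have $d(q,\wt q)=(2m-1)x+o(x)$, whereas the gambler's ruin formula gives
\begin{equation*}
\lim_{n\to\infty}\bigl(\wt\psi_{0m}(n)-\psi_{0m}(n)\bigr)
=\Bigl[1+\Bigl(\frac{1-x}{1+x}\Bigr)^m\Bigr]^{-1}-\frac12
=\frac{mx}{2}+o(x).\qedhere
\end{equation*}
\end{proof}

\subsection{Scaling in the horizon}

\begin{proposition}\label{prop:horizon}
For every even $m\geq8$, there are a time $n\leq7m^3$ and kernels on two states, with $d(q,\wt q)>0$ arbitrarily small, such that
\begin{equation*}
|\wt P_{12}(n)-P_{12}(n)|\geq\frac m{32}\,d(q,\wt q).
\end{equation*}
\end{proposition}

\begin{proof}
Set $L=3m$, $k=m^2$ and $n=(2k-1)L+k/2$. Let the chain alternate between states $1$ and $2$. A sojourn in $2$ lasts $L$. A sojourn in $1$ lasts $L+1$ with probability $p$, and $L$ otherwise. Starting from $1$, the $k$th entrance in $2$ occurs at time $(2k-1)L+X$, where $X$ is binomial with parameters $k$ and $p$. By Chebyshev's inequality, $|X-kp|<m$ with probability at least $3/4$.

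Let $p_\pm=1/2\pm2/m$. On this event, the entrance lies in $(n-L,n)$ if $p=p_-$, so that $Z_n=2$. It lies in $(n,n+L)$ if $p=p_+$, so that $Z_n=1$. Thus $P_{12}(n)$ changes by at least $1/2$ between $p_-$ and $p_+$. Divide $[p_-,p_+]\subset[1/4,3/4]$ into $l$ equal intervals. The kernels at the ends of each interval are at distance at most $16/(ml)$, and on one interval $P_{12}(n)$ changes by at least $1/(2l)$.
\end{proof}

Together with Theorem~\ref{thm:transition}, this determines the order of the worst-case condition number. For every state space with at least two states,
\begin{equation*}
\sup_{0<d(q,\wt q)<\infty}\ \sup_{i,j}\ \max_{n<N}\frac{|\wt P_{ij}(n)-P_{ij}(n)|}{d(q,\wt q)}\asymp N^{1/3},\qquad N\to\infty,
\end{equation*}
with absolute implied constants.

\subsection{Other measures of error}

Theorem~\ref{thm:inverse} pairs relative input errors with absolute output errors, and neither choice can be changed. For the step laws $f[z]=z^2$ and $\wt f[z]=xz+(1-x)z^2$, one has
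\begin{equation*}
\wt u(n)=\frac{1+(-1)^n(1-x)^{n+1}}{2-x}.
\end{equation*}
At even $n$, the derivative at $x=0$ is $-n/2$, so additive errors accumulate linearly. For a state that is retained with probability $p$ at each unit step and never re-entered, $\psi_{ii}(n)=p^n$, so relative output errors accumulate as well.

\section{Discussion}\label{sec:discussion}

For relative errors that preserve row sums, the entries of the Markov renewal inverse are well conditioned on every horizon. The loss of order $N^{1/3}$ arises only in the final convolution with the survival function. In Proposition~\ref{prop:horizon}, it comes from long and almost deterministic sojourns, not from heavy tails.

The exponent $1/3$ is specific to discrete time. Dividing all durations in that example by $L$ gives a continuous-time model with sojourns in $[1,2]$ whose amplification at the rescaled time $t=n/L$ is at least of order $t^{1/2}$. First-entrance distributions remain uniformly well conditioned in continuous time by Corollary~\ref{cor:entrance}.

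The results concern the inversion problem itself and do not bound the rounding errors of a particular algorithm. The constants supplied by the proofs are large, and their optimal values are not determined here. The path-space estimate $\mathcal O(\sqrt n\sup_r\varepsilon_r)$ can therefore be preferable at short horizons, as it can when many rows are perturbed.

\appendix

\section{Spectral estimate}\label{app:spectral}

Write $I_\eta=[-\eta,\eta]$ and $\Omega=\{\theta\in\T:|\wh c(\theta)|\leq1\}$. Let $w_\eta(t)=\eta/(\pi(\eta^2+t^2))$ be the Cauchy density on $\R$, whose characteristic function is $e^{-\eta|m|}$. Comparing Fourier coefficients shows that $\sigma_{y+\eta}$ is the convolution of $\sigma_y$ with $w_\eta$, taken modulo $2\pi$.

Two lemmas are needed. Part (i) of the first is a standard property of negative definite functions \citep{BergForst1975}.

\begin{lemma}\label{lem:elementary}
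Let $h=h_0+\wh c$, where $h_0\geq0$ is constant. The following statements hold for every finite measure $\nu$ on $\{1,2,\ldots\}$.
\begin{enumerate}
\item[(i)] The functions $|h|^{1/2}$ and $(\re h)^{1/2}$ are even and subadditive.
\item[(ii)] If $h_0>0$ and $|h(t)|\leq6h_0$, then $\re(1/h(\theta))\leq C\re(1/h(\theta+t))$ for all $\theta$.
\item[(iii)] If $\theta_1,\ldots,\theta_m\in\Omega$ and $t=\sum_l\theta_l$, then $|\wh c(t)|\leq m^2$ and $|\wh a(t)-\sum_l\wh a(\theta_l)|\leq m^2$.
\item[(iv)] For every real $t$, $|\wh a(t)|\leq2|\wh c(t)|+3\sqrt{\Phi(|t|)\,|\wh c(t)|}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The identity $1-zz'=(1-z)+(1-z')-(1-z)(1-z')$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:defect}
|\wh a(\theta+t)-\wh a(\theta)-\wh a(t)|\leq2\sqrt{\re\wh c(\theta)\,\re\wh c(t)}.
\end{equation}
The choice $g=1$ gives the same bound for $\wh c$. Since $h_0+2\sqrt{xy}\leq2\sqrt{(h_0+x)(h_0+y)}$ for $x,y\geq0$, it follows that
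\begin{equation*}
|h(\theta+t)-h(\theta)-h(t)|\leq2\sqrt{\re h(\theta)\,\re h(t)}.
\end{equation*}
This and $h(-t)=\overline{h(t)}$ prove (i). In (ii), we have $\re h\geq h_0$ everywhere. Hence (i) gives $\re h(\theta)\leq C\re h(\theta+t)$ and $|h(\theta+t)|\leq C|h(\theta)|$, and we use $\re(1/h)=\re h/|h|^2$.

The first bound in (iii) follows from (i). By \eqref{eq:defect}, adding the $(l+1)$th frequency produces an error of at most $2l$ in $\wh a$, which gives the second bound.

For (iv), take $t>0$. The quantity $\sin tx$ can be negative only when $tx>1$. Therefore
\begin{equation*}
|\im\wh a(t)|\leq\sum_x\nu(x)|\sin tx|
\leq|\im\wh c(t)|+2\sum_{x>1/t}\nu(x)|\sin tx|.
\end{equation*}
By Cauchy--Schwarz and $\sin^2y\leq2(1-\cos y)$, the last sum is at most $(2\Phi(t)\re\wh c(t))^{1/2}$. Finally, $|\re\wh a|\leq\re\wh c$.
\end{proof}

\begin{lemma}\label{lem:thickening}
Let $\varsigma$ be a finite measure on $\T$, let $A\subset\Omega$ be closed, and let $0<\eta\leq\pi$. Then
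\begin{equation*}
\inf_{t\in I_\eta}\varsigma(A+t)\leq\frac{C}{1+\Phi(\eta)}\,\varsigma(A+I_\eta).
\end{equation*}
\end{lemma}

\begin{proof}
We have $\re\wh\mu\geq|1+\wh c|^{-2}$. By \eqref{eq:laplace},
\begin{equation*}
\int_\R w_\eta(t)\re\wh\mu(t)\,dt=\mu[e^{-\eta}]\leq\frac2{1+\Phi(\eta)}.
\end{equation*}
Since $w_\eta\geq1/(5\pi\eta)$ on $I_{2\eta}$, the set $\{t\in I_{2\eta}:|\wh c(t)|\leq4\}$ has length at most $C\eta/(1+\Phi(\eta))$. Fix $\theta$. By Lemma~\ref{lem:elementary}(i), the difference of any two points of $\{t\in I_\eta:\theta-t\in A\}$ belongs to that set. The same length bound therefore holds for $\{t\in I_\eta:\theta-t\in A\}$, which is empty unless $\theta\in A+I_\eta$. Integrating in $\theta$ and using Fubini's theorem bounds the average of $\varsigma(A+t)$ over $I_\eta$ as required.
\end{proof}

We can now establish Proposition~\ref{prop:spectral}.

\begin{proof}
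The function $B_\eta$ has the form of $h$ in Lemma~\ref{lem:elementary}, with jump measure $f(x)e^{-\eta x}$ and $h_0=B_\eta(0)>0$. For $\zeta\geq\eta$,
\begin{equation}\label{eq:B}
\sup_\theta|B_\zeta(\theta)-B_\eta(\theta)|\leq B_\zeta(0),\qquad
\sup_{t\in I_\zeta}|B_\eta(t)|\leq5B_\zeta(0).
\end{equation}
Indeed, both $B_\eta(0)$ and $\sum_xf(x)(1-e^{-\zeta x})$ are at most $B_\zeta(0)$, and $|1-e^{\ii tx}|\leq4(1-e^{-\zeta x})$ for $t\in I_\zeta$.

Put $\Lambda=1+\Phi(\eta)$. Taking $\zeta=\eta$ in \eqref{eq:B} and applying Lemmas~\ref{lem:elementary}(ii) and~\ref{lem:thickening} gives, for closed $A\subset\Omega$,
\begin{equation}\label{eq:thick}
\sigma_\eta(A)\leq\frac C\Lambda\,\sigma_\eta(A+I_\eta)\leq\frac C\Lambda.
\end{equation}
For $R>0$, define
\begin{equation*}
A_R:=\{\theta\in\Omega:|\wh a(\theta)|\leq R\},\qquad
A_R^*:=\{\theta\in A_R:|\wh a(\theta)|\geq R/2\}.
\end{equation*}
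The central step is the product inequality
\begin{equation}\label{eq:product}
\sigma_\eta(A_R)\,\sigma_\eta(A_R^*)\leq\frac{C}{\Lambda R^2}.
\end{equation}
It follows from \eqref{eq:thick} when $R^2\leq10^4\Lambda$. Assume then that $R^2>10^4\Lambda$, so that $R>100$, and that $A_R^*$ is nonempty.

\emph{Step 1: translates with bounded overlap.}
Let $\theta_0$ minimize $|B_\eta|$ on the compact set $A_R^*$, and put $\delta=|B_\eta(\theta_0)|>0$. Lemma~\ref{lem:elementary}(iv) gives $R/2\leq2+3\sqrt{\Phi(\pi)}$. Hence $\Phi(\eta)<(R/100)^2<\Phi(\pi)$, and there is $\zeta\in(\eta,\pi)$ with
\begin{equation*}
\Phi(\zeta)=(R/100)^2.
\end{equation*}
Set $U=A_R+I_\zeta$. We claim that no point of $\T$ belongs to more than ten of the sets $U+j\theta_0$, where $j$ is an integer with $0\leq j\leq R/100$.

Otherwise, two of these sets whose indices differ by some $l\geq10$ intersect. There are then $\theta,\theta'\in A_R$ and $t\in I_{2\zeta}$ with $t=\theta-\theta'+l\theta_0$ modulo $2\pi$. Let $m=l+2$. Lemma~\ref{lem:elementary}(iii) yields $|\wh c(t)|\leq m^2$ and
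\begin{equation*}
|\wh a(t)|\geq lR/2-2R-m^2\geq mR/4-m^2.
\end{equation*}
Since $\Phi(2\zeta)\leq2\Phi(\zeta)$, part (iv) yields $|\wh a(t)|\leq2m^2+mR/20$. Thus $m\geq R/15$. This contradicts $m\leq R/100+2<3R/100$ and proves the claim.

\emph{Step 2: the mass of $A_R$.}
Define
\begin{equation*}
\beta:=B_\zeta(0),\qquad
\ell:=\min\Bigl\{\frac R{100},\ \max\bigl(1,\sqrt{\beta/\delta}\bigr)\Bigr\}\geq1.
\end{equation*}
For integers $1\leq j<\ell$, we have $j^2\delta\leq\beta$. Lemma~\ref{lem:elementary}(i) gives $|B_\eta(j\theta_0)|\leq j^2\delta$, so $|B_\zeta(j\theta_0)|\leq2\beta$ by \eqref{eq:B}. By Lemma~\ref{lem:elementary}(ii), $\sigma_\zeta(U)\leq C\sigma_\zeta(U+j\theta_0)$ for $0\leq j<\ell$. There are at least $\ell$ such integers, and Step~1 gives $\sigma_\zeta(U)\leq C/\ell$.

For each $\theta\in U$, the set $U$ contains $\theta+[0,\zeta]$ or $\theta-[0,\zeta]$. The density $w_{\zeta-\eta}$ gives mass at least $1/4$ to $[0,\zeta]$, so $\sigma_\zeta(U)\geq\sigma_\eta(U)/4$. Since $A_R+I_\eta\subset U$, \eqref{eq:thick} now gives
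\begin{equation}\label{eq:first-factor}
\sigma_\eta(A_R)\leq\frac{C}{\Lambda\ell}.
\end{equation}
If $\ell=R/100$, this proves \eqref{eq:product}, because $A_R^*\subset A_R$.

\emph{Step 3: the mass of $A_R^*$.}
Suppose that $\ell<R/100$. Then $y:=\ell^2\delta\geq\beta$. Let
\begin{equation*}
h:=B_\eta+y,\qquad\varsigma(d\theta):=\re\frac1{h(\theta)}\,\frac{d\theta}{2\pi}.
\end{equation*}
The measure $\varsigma$ has mass $1/(1+y)\leq1$, and $h(0)\geq y$. For integers $0\leq j<\ell$ we have $|h(j\theta_0)|\leq2h(0)$, so Lemma~\ref{lem:elementary}(ii) and Step~1 give $\varsigma(U)\leq C/\ell$. By \eqref{eq:B}, we also have $|h(t)|\leq6h(0)$ on $I_\zeta$. Lemmas~\ref{lem:elementary}(ii) and~\ref{lem:thickening} therefore give
\begin{equation*}
\varsigma(A_R)\leq\frac{C\varsigma(U)}{1+\Phi(\zeta)}\leq\frac{C}{\ell R^2}.
\end{equation*}

We compare the two densities on $A_R^*$, where $|B_\eta|\geq\delta$. One has
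\begin{equation*}
\re\frac1h\geq\frac{\re B_\eta+y}{(|B_\eta|+y)^2}.
\end{equation*}
If $|B_\eta|\geq y$, the right-hand side is at least $\frac14\re(1/B_\eta)$. If $\delta\leq|B_\eta|<y$, it is at least $1/(4y)\geq\re(1/B_\eta)/(4\ell^2)$. Consequently,
\begin{equation*}
\sigma_\eta(A_R^*)\leq4\ell^2\varsigma(A_R)\leq\frac{C\ell}{R^2}.
\end{equation*}
Multiplying by \eqref{eq:first-factor} proves \eqref{eq:product}.

\emph{Step 4: summation.}
Let $R$ range over $\{2^k:k\in\Z\}$. The quantity $R\sigma_\eta(A_R)$ tends to zero as $R\to0$ and to infinity as $R\to\infty$. Let $R_0$ be the least $R$ at which it is at least $\Lambda^{-1/2}$. The integral of $|\wh a|$ over $A_{R_0/2}$ is then at most $\Lambda^{-1/2}$. For $R\geq R_0$, \eqref{eq:product} gives
\begin{equation*}
R\,\sigma_\eta(A_R^*)\leq\frac{C}{\Lambda R\,\sigma_\eta(A_{R_0})}\leq C\Lambda^{-1/2}\frac{R_0}R.
\end{equation*}
Summing over $R\geq R_0$ and using \eqref{eq:thick}, we obtain
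\begin{equation*}
\int_\Omega(1+|\wh a|)\,d\sigma_\eta\leq C\Lambda^{-1/2}.
\end{equation*}
Apply this inequality to $\nu/L$, where $L\geq1$. Since $1+\Phi(\eta)/L\geq\Lambda/L$,
\begin{equation*}
\int_{\{|\wh c|\leq L\}}(1+|\wh a|)\,d\sigma_\eta\leq CL^{3/2}\Lambda^{-1/2}.
\end{equation*}
The region $L/2<|\wh c|\leq L$ thus contributes at most $CL^{-1/2}\Lambda^{-1/2}$ to \eqref{eq:spectral}. Summation over $L=2,4,8,\ldots$ completes the proof.
\end{proof}

\section{Coefficient and smoothing calculations}\label{app:coefficient}

Both proofs split $\nu=\nu_0+\nu_1$ into short and long jumps. Denote the corresponding series in \eqref{eq:ca} by $c_0,a_0$ and $c_1,a_1$, and let $\lambda$ be the mass of $\nu_1$. Run a compound Poisson process with jump measure $\nu_1$ up to an independent standard exponential time $\tau$. Let $X_1,\ldots,X_{\mathcal N}$ be its jumps, and set
\begin{equation*}
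Y:=\sum_{l=1}^{\mathcal N}X_l,\qquad
M:=\sum_{l=1}^{\mathcal N}g(X_l)-\tau\sum_xg(x)\nu_1(x).
\end{equation*}
The variable $M$ is the usual likelihood score. For $|z|\leq1$, independence of the Poisson counts gives $\Ex(z^Y\mid\tau)=e^{-\tau c_1[z]}$ and $\Ex(Mz^Y\mid\tau)=-\tau a_1[z]e^{-\tau c_1[z]}$. Hence, for $\re v\geq0$,
\begin{equation}\label{eq:score}
\frac1{(1+c_1[z]+v)^2}=\Ex\bigl(\tau e^{-\tau v}z^Y\bigr),\qquad
\frac{a_1[z]}{(1+c_1[z]+v)^2}=-\Ex\bigl(Me^{-\tau v}z^Y\bigr).
\end{equation}
The count $\mathcal N$ is geometric with mean $\lambda$. Given $\tau$, the variable $M$ is centred, and its second and fourth cumulants are at most $\tau\lambda$. Thus
\begin{equation}\label{eq:moments}
\Ex M^2\leq\lambda,\qquad\Ex M^4+\Ex(\mathcal N+1)^2\leq C(1+\lambda)^2.
\end{equation}

We begin with Proposition~\ref{prop:coefficient}.

\begin{proof}
Fix $n$ and $0<y\leq\pi$. Set $u_y(m)=u(m)e^{-ym}$ and $\sigma=\sigma_y$. It suffices to bound $(\xi u_y)(n)$ by an absolute constant and let $y\downarrow0$. Define
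\begin{equation*}
W(t):=\int_\T\wh\xi(\theta+t)e^{-\ii n(\theta+t)}\,\sigma(d\theta),\qquad
G(t):=\int_\T\frac{1+|\wh a(\theta+t)|}{1+|\wh c(\theta+t)|^2}\,\sigma(d\theta).
\end{equation*}
Since $\re\wh c\geq0$, we have $|W|\leq G$. Proposition~\ref{prop:spectral} gives $G(0)\leq C$. Applied to the step law $f(x)e^{-yx}$, it also gives
\begin{equation}\label{eq:G}
\frac1\eta\int_0^\eta G(t)\,dt\leq C\int_\R G(t)w_\eta(t)\,dt\leq\frac{C}{\sqrt{1+\Phi(\eta)}},\qquad0<\eta\leq\pi.
\end{equation}

The series $\xi$ is rational with no pole in the closed unit disc, so its coefficients decay exponentially. Combining \eqref{eq:spectral-rep} with $\sgn m=\pi^{-1}\int_0^\pi\cot(t/2)\sin(mt)\,dt$ therefore yields
\begin{equation}\label{eq:hilbert}
(\xi u_y)(n)=W(0)-\frac1\pi\int_0^\pi\cot(t/2)\,\im W(t)\,dt.
\end{equation}
The first term is bounded. To treat the integral, put $t_0=0$ and
\begin{equation*}
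t_k:=\max\{t\in[0,\pi]:\Phi(t)\leq2^k\},\qquad k\geq1.
\end{equation*}
Then $t_k=\pi$ for large $k$. Fix $k\geq0$ with $t_k<t_{k+1}$, and set $\Lambda=2^k$ and $t_*=t_{k+1}/(4\Lambda)$. We have $\Phi(t_{k+1})\leq2\Lambda$ and $1+\Phi(t_k)\geq\Lambda$, with $\Phi(t_k)=\Lambda$ if $k\geq1$. We shall show that $[t_k,t_{k+1}]$ contributes at most $C\Lambda^{-1/4}$ to \eqref{eq:hilbert}. These bounds are summable in $k$.

\emph{Step 1: the range above $t_*$.}
The interval $[\max(t_k,t_*),t_{k+1}]$ is covered by at most $k+2$ intervals $[\eta/2,\eta]$ with $t_k\leq\eta\leq t_{k+1}$. By $\cot(t/2)\leq2/t$ and \eqref{eq:G}, its contribution is at most $C(k+2)\Lambda^{-1/2}\leq C\Lambda^{-1/4}$. It remains to treat $[t_k,t_*]$ when $t_k<t_*$.

\emph{Step 2: freezing the short jumps.}
Let $\nu_0$ be the restriction of $\nu$ to $x\leq1/t_{k+1}$. From $\Phi(t_{k+1})\leq2\Lambda$,
\begin{equation}\label{eq:split}
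\lambda\leq2\Lambda,\qquad\sum_xx\,\nu_0(x)\leq\frac1{2t_*}.
\end{equation}
For $0\leq t\leq t_*$, a shift by $t$ therefore changes $\wh a_0$ and $\wh c_0$ by at most $t/(2t_*)\leq1/2$. Define
\begin{equation*}
\Xi(\theta,t):=\frac{\wh a_0(\theta)+\wh a_1(\theta+t)}{\bigl(1+\wh c_0(\theta)+\wh c_1(\theta+t)\bigr)^2}.
\end{equation*}
Since $|1+\wh c|^2\geq1+|\wh c|^2\geq1$,
\begin{equation*}
|\wh\xi(\theta+t)-\Xi(\theta,t)|\leq\frac{Ct}{t_*}\,\frac{1+|\wh a(\theta+t)|}{1+|\wh c(\theta+t)|^2}.
\end{equation*}
Replacing $\wh\xi(\theta+t)$ by $\Xi(\theta,t)$ in $W$ thus changes the integral over $[t_k,t_*]$ by at most $Ct_*^{-1}\int_0^{t_*}G$. By \eqref{eq:G} and $t_*>t_k$, this is at most $C\Lambda^{-1/2}$.

\emph{Step 3: conditioning on the long jumps.}
By \eqref{eq:score}, the modified function $W$ equals $\Ex(Ve^{-\ii(n-Y)t})$, where
\begin{equation*}
V:=\int_\T\bigl(\tau\wh a_0(\theta)-M\bigr)e^{-\tau\wh c_0(\theta)}e^{-\ii(n-Y)\theta}\,\sigma(d\theta).
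\end{equation*}
This variable is real because $\sigma$ is symmetric. The modified integral over $[t_k,t_*]$ is therefore $-\Ex(V\chi(n-Y))$, where
\begin{equation}\label{eq:chi}
\chi(m):=\int_{t_k}^{t_*}\cot(t/2)\sin(mt)\,dt,\qquad
|\chi(m)|\leq\frac{C}{1+t_k|m|}.
\end{equation}
The bound follows from $|\sin mt|\leq|m|t$ on $t\leq1/|m|$ and from the second mean-value theorem on $t\geq1/|m|$.

Let $\mathcal F$ be generated by $\mathcal N,X_1,\ldots,X_{\mathcal N}$. Given $\mathcal F$, the time $\tau$ is Gamma distributed with shape $\mathcal N+1$ and rate $1+\lambda$. Put $\varrho=\sqrt{(\mathcal N+2)/2}\,/(1+\lambda)$. Since $\re\wh c_0\geq0$, Bernoulli's inequality gives
\begin{equation*}
\bigl|\Ex(\tau e^{-\tau\wh c_0}\mid\mathcal F)\bigr|
=\frac{\mathcal N+1}{1+\lambda}\,\Bigl|1+\frac{\wh c_0}{1+\lambda}\Bigr|^{-\mathcal N-2}
\leq\frac{\mathcal N+1}{1+\lambda}\,\frac1{1+\varrho^2|\wh c_0|^2}.
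\end{equation*}
Proposition~\ref{prop:spectral}, applied to $\varrho\nu_0$, bounds $\int|\wh a_0|(1+\varrho^2|\wh c_0|^2)^{-1}d\sigma$ by $C/\varrho$. Hence
\begin{equation*}
|\Ex(V\mid\mathcal F)|\leq C\sqrt{\mathcal N+1}+\Ex(|M|\mid\mathcal F).
\end{equation*}
As $Y$ is $\mathcal F$-measurable, H\"older's inequality, \eqref{eq:moments} and \eqref{eq:split} yield
\begin{equation}\label{eq:holder}
|\Ex(V\chi(n-Y))|\leq C\Lambda^{1/2}\bigl(\Ex|\chi(n-Y)|^{4/3}\bigr)^{3/4}.
\end{equation}

\emph{Step 4: concentration of $Y$.}
If $k=0$, the right-hand side of \eqref{eq:holder} is bounded by \eqref{eq:chi}. Let $k\geq1$. By \eqref{eq:split} and $t_k<t_*$,
\begin{equation*}
\sum_x\nu_1(x)\min(1,t_kx)\geq\Lambda-\tfrac12.
\end{equation*}
For real $x$, apply the strong Markov property at the first time the compound Poisson process is at least $x$. The lack of memory of $\tau$, followed by \eqref{eq:laplace} for $\nu_1$, gives
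\begin{equation*}
\Pp(x\leq Y\leq x+1/t_k)\leq\Pp(Y\leq1/t_k)\leq e\,\Ex e^{-t_kY}\leq C/\Lambda.
\end{equation*}
Summing over consecutive intervals of length $1/t_k$ and using \eqref{eq:chi}, we obtain
\begin{equation*}
\Ex|\chi(n-Y)|^{4/3}\leq\frac C\Lambda\sum_{l\geq0}(1+l)^{-4/3}\leq\frac C\Lambda.
\end{equation*}
Thus \eqref{eq:holder} is at most $C\Lambda^{-1/4}$, as required.
\end{proof}

We turn to Proposition~\ref{prop:smoothing}.

\begin{proof}
Now let $\nu_0$ be the restriction of $\nu$ to $x\leq b$. Take $v=c_0[z]$ in \eqref{eq:score}. Since $e^{-\tau c_0[z]}$ is a probability generating function,
\begin{equation*}
\|a_1\mu^2\|_1\leq\Ex|M|\leq\sqrt\lambda.
\end{equation*}
The choice $g=1$ gives $\|c_1\mu^2\|_1\leq\sqrt\lambda$. If $\nu_0=0$, take $\kappa=1$. Otherwise, put $m=\sum_xx\,\nu_0(x)$ and
\begin{equation*}
\kappa(k):=\frac1m\sum_{x>k}\nu_0(x),\qquad
\kappa'(k):=\frac1m\sum_{x>k}g(x)\nu_0(x).
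\end{equation*}
Then $\kappa$ is a probability sequence supported on $[0,b]$, and $\|\kappa'\|_1\leq1$. Moreover, $c_0=m(1-z)\kappa$ and $a_0=m(1-z)\kappa'$, so $a_0\kappa=c_0\kappa'=(c-c_1)\kappa'$. Using $c\mu^2=\mu-\mu^2$, we find
\begin{equation*}
\xi\kappa=a_1\mu^2\kappa+(\mu-\mu^2)\kappa'-c_1\mu^2\kappa'.
\end{equation*}
The three terms have norms at most $\sqrt\lambda$, $2$ and $\sqrt\lambda$.
\end{proof}

\section{Markov renewal perturbation bounds}\label{app:renewal}

At time zero, $\psi$ does not depend on the kernel. Fix $n\geq1$. In this appendix, series are multiplied modulo $z^{n+1}$, and the norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ refer to the coefficients of orders $0,\ldots,n$. They satisfy $\|AB\|_\infty\leq\|A\|_1\|B\|_\infty$. The first proof is that of Theorem~\ref{thm:inverse}.

\begin{proof}
\emph{Step 1: reduction to one row.}
Enumerate $E$ and replace the rows of $q$ by those of $\wt q$ one at a time. If $E$ is infinite, the resulting values of $\psi_{ij}(n)$ and $P_{ij}(n)$ converge to those of $\wt q$. Indeed, each intermediate chain can be coupled with the $\wt q$-chain until a row not yet replaced is used, and only the first $n+1$ transitions matter. We may therefore assume that the kernels differ only in row $r$. As all the quantities are probabilities, we may also assume that $0<\varepsilon_r\leq1$.

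Consider the kernels $q^t=q+t(\wt q-q)$, $0\leq t\leq1$, and let a dot denote $(2\varepsilon_r)^{-1}d/dt$. Entrywise,
\begin{equation*}
|\wt q-q|\leq(e^{\varepsilon_r}-1)\min(q,\wt q)\leq2\varepsilon_rq^t,
\end{equation*}
so $|\dot q^t|\leq q^t$. From now on all quantities refer to $q^t$, and it is enough to prove $|\dot\psi_{ij}(n)|\leq C$.

Decomposition at the first visit to $r$ writes $\psi_{ij}$ as a sequence independent of $t$ plus the convolution of $\psi_{rj}$ with a subprobability sequence independent of $t$. The same holds for $P_{ij}$ and $P_{rj}$. Hence we may take $i=r$.

\emph{Step 2: excursions from $r$.}
Start at $r$, and let $X\in\{1,2,\ldots,\infty\}$ be the time of the next renewal in $r$. Let $\nu$ be the law of $\min(X,n+1)$, and define
\begin{equation*}
\gamma(k):=\Pp_r(\text{a renewal in $j$ occurs at time $k$, and }k<X).
\end{equation*}
An excursion from $r$ uses row $r$ exactly once. Thus $\nu(x)$ and $\gamma(k)$ are linear combinations of the entries of that row, with nonnegative coefficients independent of $t$. It follows that $|\dot\gamma|\leq\gamma$ and that $\dot\nu=g\nu$ with $|g|\leq1$. For the series in \eqref{eq:ca}, we have $\dot c=a$, and the renewal property gives $\psi_{rj}=\gamma/c$.

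For $T>0$, let $\mu_T=(1+Tc)^{-1}$ and $\xi_T=Ta\mu_T^2$. These are the sequences $\mu$ and $\xi$ associated with $T\nu$. The identity
\begin{equation*}
\frac1{c^2}=6\int_0^\infty T\mu_T^4\,dT
\end{equation*}
holds for $0\leq z<1$. It therefore holds coefficientwise, because the integrand has nonnegative coefficients. Consequently,
\begin{equation}\label{eq:derivative}
\dot\psi_{rj}=\frac{\dot\gamma}{c}-6\int_0^\infty K_T\,\frac{dT}T,\qquad
K_T:=T^2a\gamma\mu_T^4.
\end{equation}
The coefficients of $\dot\gamma/c$ are bounded in absolute value by those of $\psi_{rj}$, and hence by one.

\emph{Step 3: large $T$.}
Put $p=\Phi(1/n)$, so that $np=\Ex_r\min(X,n)\geq1$. By \eqref{eq:laplace},
\begin{equation}\label{eq:mu-mass}
\|\mu_T\|_1\leq e\,\mu_T[e^{-1/n}]\leq\frac{2e}{1+Tp}.
\end{equation}
Since $Tc\mu_T=1-\mu_T$,
\begin{equation}\label{eq:factor}
T\gamma\mu_T=(1-\mu_T)\psi_{rj},\qquad
K_T=\mu_T(1-\mu_T)\,\xi_T\psi_{rj}.
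\end{equation}
The sequence $\psi_{rj}$ is the convolution of a subprobability sequence with the renewal sequence $\psi_{jj}$. Proposition~\ref{prop:coefficient} gives $\|\xi_T\psi_{rj}\|_\infty\leq C$, and thus
\begin{equation}\label{eq:large}
\|K_T\|_\infty\leq\frac{C}{1+Tp}.
\end{equation}

\emph{Step 4: small $T$.}
Let $\partial=z\,d/dz$, which multiplies the coefficient of order $k$ by $k$. The product rule gives
\begin{equation}\label{eq:leibniz}
\partial K_T=T(\partial a)\mu_T^3\,(T\gamma\mu_T)-4T(\partial c)\mu_TK_T+T\mu_T^2\,\xi_T\,\partial\gamma.
\end{equation}
We have $\|\partial a\|_1\leq\|\partial c\|_1\leq np$. By \eqref{eq:factor} and \eqref{eq:large}, the first two terms have supremum norm at most $CTnp$.

If $j=r$, then $\gamma=1$ and the third term vanishes. Otherwise, let $\varphi$ be the subprobability law of the first renewal time in $j$ during an excursion from $r$. Let $f$ be the subprobability law of the first return from $j$ to $j$ without a visit to $r$, and put $u=(1-f)^{-1}$. Then $\gamma=\varphi u$ and
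\begin{equation*}
\partial\gamma=u\,\omega,\qquad\omega:=\partial\varphi+\gamma\,\partial f\geq0.
\end{equation*}
The sequence $\omega$ weights each renewal in $j$ during the excursion by the time since the preceding one, or since time zero for the first. Summed over the renewals occurring by time $n$, these gaps total at most $\min(X,n)$. Hence $\|\omega\|_1\leq np$. Proposition~\ref{prop:coefficient}, now applied to $u$, gives $\|\xi_T\,\partial\gamma\|_\infty\leq Cnp$.

Taking the coefficient of order $n$ in \eqref{eq:leibniz} and dividing by $n$, we obtain $|K_T(n)|\leq CTp$. Together with \eqref{eq:derivative} and \eqref{eq:large}, this yields
\begin{equation*}
|\dot\psi_{rj}(n)|\leq1+C\int_0^\infty\min\Bigl(Tp,\frac1{Tp}\Bigr)\frac{dT}T\leq C.\qedhere
\end{equation*}
\end{proof}

It remains to establish Theorem~\ref{thm:transition}.

\begin{proof}
For the bound involving $m_j$, we may assume that $d(q,\wt q)\leq1$. Write
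\begin{equation*}
\wt P_{ij}-P_{ij}=(\wt\psi_{ij}-\psi_{ij})\overline H_j+\wt\psi_{ij}\bigl(\wt{\overline H}_j-\overline H_j\bigr).
\end{equation*}
By Theorem~\ref{thm:inverse}, the first term is at most $Cm_j\,d(q,\wt q)$ in absolute value. The second is at most $(e^{\varepsilon_j}-1)\wt P_{ij}\leq2d(q,\wt q)$ in absolute value. Since $m_j\geq1$, the bound follows.

For the bound involving $n^{1/3}$, use the reductions and notation of the preceding proof. It suffices to show that $|\dot P_{rj}(n)|\leq Cn^{1/3}$. By \eqref{eq:derivative} and \eqref{eq:factor},
\begin{equation}\label{eq:P-derivative}
\dot P_{rj}=\psi_{rj}\dot{\overline H}_j+\frac{\dot\gamma}{c}\,\overline H_j
-6\int_0^\infty\mu_T(1-\mu_T)\,\xi_TP_{rj}\,\frac{dT}T.
\end{equation}
Since $|\dot{\overline H}_j|\leq\overline H_j$ and $|\dot\gamma|\leq\gamma$, each of the first two terms is bounded in absolute value by $P_{rj}\leq1$. We claim that
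\begin{equation}\label{eq:cube}
\|\xi_TP_{rj}\|_\infty\leq Cb,\qquad b:=(Tnp)^{1/3}.
\end{equation}

If $b\leq1$, then $\|\xi_T\|_1\leq2T\leq2b^3\leq2b$, because $np\geq1$. Let $b>1$. As $\sum_xx\,\nu(x)\leq2np$, Markov's inequality gives $T\sum_{x>b}\nu(x)\leq2b^2$. Proposition~\ref{prop:smoothing} supplies a probability sequence $\kappa$ on $[0,b]$ with $\|\xi_T\kappa\|_1\leq Cb$. The sequence $\overline H_j$ is nonincreasing with values in $[0,1]$, so $\|(1-z)\overline H_j\|_1\leq2$, and hence $\|(1-\kappa)\overline H_j\|_1\leq2b$. Now
\begin{equation*}
\xi_TP_{rj}=(\xi_T\kappa)P_{rj}+(\xi_T\psi_{rj})\,(1-\kappa)\overline H_j.
\end{equation*}
Since $\|P_{rj}\|_\infty\leq1$ and $\|\xi_T\psi_{rj}\|_\infty\leq C$, this proves \eqref{eq:cube}.

Substituting \eqref{eq:mu-mass} and \eqref{eq:cube} in \eqref{eq:P-derivative} gives
\begin{equation*}
|\dot P_{rj}(n)|\leq2+Cn^{1/3}\int_0^\infty\frac{(Tp)^{1/3}}{1+Tp}\,\frac{dT}T\leq Cn^{1/3}.\qedhere
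\end{equation*}
\end{proof}

\begin{thebibliography}{99}

\bibitem[Arampatzis et~al.(2015)]{Arampatzis2015}
G.~Arampatzis, M.~A. Katsoulakis, and Y.~Pantazis.
Pathwise sensitivity analysis in transient regimes. arXiv:1502.05430, 2015.

\bibitem[Berg and Forst(1975)]{BergForst1975}
C.~Berg and G.~Forst.
\emph{Potential Theory on Locally Compact Abelian Groups}. Springer, 1975.

\bibitem[\c{C}inlar(1975)]{Cinlar1975}
E.~\c{C}inlar.
\emph{Introduction to Stochastic Processes}. Prentice-Hall, 1975.

\bibitem[Hal\'asz(1977)]{Halasz1977}
G.~Hal\'asz.
Estimates for the concentration function of combinatorial number theory and probability.
\emph{Period. Math. Hungar.}, 8:197--211, 1977.

\bibitem[Kalashnikov(1994)]{Kalashnikov1994}
V.~V. Kalashnikov.
\emph{Topics on Regenerative Processes}. CRC Press, 1994.

\bibitem[Kingman(1972)]{Kingman1972}
J.~F.~C. Kingman.
\emph{Regenerative Phenomena}. Wiley, 1972.

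\bibitem[Kordalis and Trevezas(2026)]{KordalisTrevezas2026}
L.~Kordalis and S.~Trevezas.
Algebraic and FFT-based methods for discrete-time matrix convolutions with applications to semi-Markov models. arXiv:2605.30379, 2026.

\bibitem[Liang and Bao(2026)]{LiangBao2026}
S.~Liang and R.~Bao.
A universal control budget for first-passage kinetics. arXiv:2608.06368, 2026.

\bibitem[Limnios and Opri\c{s}an(2001)]{LimniosOprisan2001}
N.~Limnios and G.~Opri\c{s}an.
\emph{Semi-Markov Processes and Reliability}. Birkh\"auser, 2001.

\bibitem[Mitrophanov(2005)]{Mitrophanov2005}
A.~Yu. Mitrophanov.
Sensitivity and convergence of uniformly ergodic Markov chains.
\emph{J. Appl. Probab.}, 42:1003--1014, 2005.

\bibitem[Navarrete and Viswanath(2016)]{Navarrete2016}
R.~Navarrete and D.~Viswanath.
Accuracy and stability of inversion of power series.
\emph{IMA J. Numer. Anal.}, 36, 2016. arXiv:1408.2376.

\bibitem[O'Cinneide(1993)]{OCinneide1993}
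C.~A. O'Cinneide.
Entrywise perturbation theory and error analysis for Markov chains.
\emph{Numer. Math.}, 65:109--120, 1993.

\bibitem[Rudolf and Schweizer(2018)]{RudolfSchweizer2018}
D.~Rudolf and N.~Schweizer.
Perturbation theory for Markov chains via Wasserstein distance.
\emph{Bernoulli}, 24:2610--2639, 2018.

\bibitem[Thiede et~al.(2015)]{Thiede2015}
E.~Thiede, B.~Van Koten, and J.~Weare.
Sharp entrywise perturbation bounds for Markov chains.
\emph{SIAM J. Matrix Anal. Appl.}, 36:917--941, 2015.

\bibitem[Tortorella(1989)]{Tortorella1989}
M.~Tortorella.
Comparing renewal processes, with application to reliability modeling of highly reliable systems.
\emph{Technometrics}, 31(3), 1989.

\bibitem[Vu et~al.(2026)]{Vu2026}
T.~V. Vu, V.~T. Vo, R.~Bao, and K.~Saito.
Exact finite-time fluctuation-response relations for Markov processes: a martingale framework. arXiv:2611.26267, 2026.

\end{thebibliography}

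\end{document}
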